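\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Accelerating Zero-Wait Federated Learning on Quadratic Losses: Tight Latency Penalties for Linear Time-Invariant Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In zero-wait federated learning, devices keep training during a communication latency of $D$ rounds and later replace their own gradients by the aggregated ones. We determine how far this scheme can be accelerated by linear time-invariant optimizers of arbitrary memory. The losses are quadratic with condition number $\kappa$. We measure the convergence time of the expected average model under a common Hessian, and require the expected disagreement between devices to stay bounded. Gradient replacement has two forms, which coincide for gradient descent but differ under momentum. If a correction is added to the optimizer's input, we find the optimal time, up to absolute constants, for every finite set of possible latencies with maximum $D\le\sqrt\kappa$. It is $\sqrt\kappa\,D^{1/8}J^{3/8}$ for a window of $J$ consecutive latencies, so even a known latency costs its eighth root. If old gradients are substituted retroactively, a known latency costs nothing once $\kappa\ge6D^4$, while tolerating all latencies up to $D$ takes time $\min\{\kappa,\sqrt{\kappa D}\}$. In both forms, no such optimizer that tolerates every latency beats gradient descent in order, and the heavy-ball and Nesterov methods need time at least of order $\min\{\kappa,D\sqrt\kappa\}$ under any constant tuning.
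\end{abstract}

\section{Introduction}
\subsection{Motivation}
Yang, Chen, and Quek \cite{YCQ} proposed a federated learning (FL) system whose access point (AP) only echoes the superposition of the gradients sent by the user equipments (UEs). In its zero-wait version, a UE continues to train during the $D$ rounds that the echo takes to return. It then replaces its old local gradient by the aggregate. They conclude that this shortens the run time by a factor of $D$, and suggest, without analysis, that well-tuned momentum gives further acceleration \cite[Remarks 5 and 6]{YCQ}.

On quadratic losses with condition number $\kappa$, gradient descent needs order $\kappa$ steps to shrink the error by a constant factor, and momentum needs order $\sqrt\kappa$ \cite{Polyak}. Waiting for the AP multiplies both numbers by $D$. If the two speedups combined, the time would fall from $D\kappa$ to $\sqrt\kappa$. So we ask:

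\textbf{Question-1:} \textit{How much acceleration is compatible with gradient replacement at latency $D$?}

On these losses, zero-wait gradient descent is stable at every latency, so the UEs need no advance knowledge of $D$. This is valuable in a wireless network, and prompts a second question:

\textbf{Question-2:} \textit{How precisely must the latency be known when the optimizer is tuned?}

\subsection{Main Contributions}
We answer both questions for quadratic losses and linear time-invariant (LTI) optimizers, with one gradient step and one upload per round. All results concern expected iterates. We minimize the convergence time $T$ of the average model under a common Hessian, subject to bounded disagreement between the UEs at every latency in a set $\cD$. In \cite[Sec.~V-A]{YCQ} the replacement is written both as an additive \emph{correction} and as a \emph{substitution}. These are different algorithms under momentum, and we treat both.
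\begin{itemize}
\item For the correction rule and every finite $\cD$ with $\max\cD\le\sqrt\kappa$, the optimal time has order $\sqrt\kappa\,\Pi(\cD)$, where $\Pi$ is given by an explicit integral. For $J$ consecutive latencies ending at $D$, the penalty $\Pi$ has order $D^{1/8}J^{3/8}$. The optimal method is a heavy ball driven by filtered gradients, and it remains stable when the Hessians differ.
\item For the substitution rule, the optimal time has order $\min\{\kappa,\sqrt{\kappa D}\}$ if $\cD=\{1,\dots,D\}$. It has order $\sqrt\kappa$ if $\cD=\{D\}$ and $\kappa\ge6D^4$.
\item Under either rule, gradient descent is order-optimal among LTI optimizers that tolerate all latencies.
\item Under either rule, the heavy-ball and Nesterov methods need time at least of order $\min\{\kappa,D\sqrt\kappa\}$, even if tuned to $D$. They can deliver one of the two speedups but not their product.
\end{itemize}

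\subsection{Outline}
Section~II discusses earlier work and Section~III sets up the model. Sections~IV and~V treat the two rules. Section~VI discusses the scope of the results, and Section~VII concludes. The longer proofs are in the Appendix. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. So does $O(\cdot)$, except in decay statements $O(e^{-k/T})$, where the constant may depend on everything but $k$. Table~I lists the main notation.

\section{Related Works}
\subsubsection{Overlapping computation and communication}
Gradient replacement is due to Zhu et al.\ \cite{DGA}, who also describe a momentum variant, and \cite{YCQ} combines it with analog aggregation. The convergence theorems in these works are upper bounds for plain stochastic gradient steps. So are the main guarantees of the recent overlapping methods \cite{LOSCAR,LACCO}. When \emph{every} gradient is delayed, order $D\sqrt\kappa$ rounds are necessary for linear-span methods \cite{ASS}; momentum methods and lower bounds in that model are developed further in \cite{DREAM}. Those bounds do not cover a UE that uses its fresh local gradient, and our optimal times lie below them. Applying momentum only to aggregated updates, as one of our constructions does, is the idea behind SlowMo and DiLoCo \cite{SlowMo,DiLoCo}. We know of no earlier lower bound on acceleration under gradient replacement.

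\subsubsection{Optimization as a gain margin problem}
Ugrinovskii et al.\ \cite{UPS} and Wu et al.\ \cite{WCJG} derive the optimal LTI rate on quadratics from Tannenbaum's solution of the gain margin problem \cite{Tannenbaum}. Our Lemma~\ref{lem:red} is their reduction. In their setting one function must avoid a slit, and a conformal map solves the problem. Here the optimizer and one related function for each latency must avoid the slit simultaneously. We handle this through the gain--phase relation of Bode \cite{Bode}. The main difficulty is that avoiding a finite slit gives no pointwise constraint on the phase. The correction rule has the form of a Smith predictor \cite{Smith}, and its conflict with momentum resembles the string instability of double integrators \cite{SPH}.

\begin{table}[t]
\caption{Main Notation}\centering
\begin{tabular}{cl}\toprule
Notation & Meaning\\\midrule
$\kappa$; $D$; $\cD$ & Condition number; latency; set of latencies to be tolerated\\
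$K(x)$; $G_D(x)$ & Transfer functions acting on the average gradient and on deviations from it\\
$T(K)$ & Convergence time of the average model\\
$T^*_{\rm C}(\cD)$; $T^*_{\rm S}(\cD)$ & Optimal time under correction and under substitution\\
$\ell(v)$; $\Pi(\cD)$ & Worst phase lag at frequency $v$; latency penalty\\\bottomrule
\end{tabular}
\end{table}

\section{System Model}
There are $N$ UEs, which start from a common point $\bw_0\in\mathbb R^d$. UE $n$ holds
\begin{align}
f_n(\bw)=\tfrac12(\bw-\bw_n^*)^{\mathsf T}\bQ_n(\bw-\bw_n^*),\qquad \kappa^{-1}\bI\preceq\bQ_n\preceq\bI,
\end{align}
where $\kappa\ge4$. The minimizer of $\frac1N\sum_nf_n$ is $\bw^*$. In round $k\ge0$, UE $n$ computes and uploads $\bg_k^n=\nabla f_n(\bw_k^n)$. It receives $\tilde\bg_k=\frac1N\sum_mh_{m,k}\bg_k^m+\boldsymbol\xi_k$ after $D\ge1$ further rounds. The latency is constant during a run. As in \cite{YCQ}, the fading $h_{m,k}$ has unit mean and the interference $\boldsymbol\xi_k$ is symmetric $\alpha$-stable. Both are independent of the past, and $\alpha>1$.

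An \emph{optimizer} is any real sequence $(a_j)_{j\ge1}$, identified with the power series $K(x)=\sum_{j\ge1}a_jx^j$. On a single device it produces $\bw_k=\bw_0-\sum_ja_j\bg_{k-j}$, where gradients with negative index are zero. For example,
\begin{align}\label{eq:hb}
K(x)=\frac{\eta x\,(1+\tau(1-x))}{(1-x)(1-\beta x)},\qquad \eta>0,\quad 0\le\beta<1,
\end{align}
is the heavy-ball method if $\tau=0$, Nesterov's method if $\tau=\beta$, and gradient descent if $\tau=\beta=0$. The correction and substitution rules are
\begin{align}
\bw_k^n&=\bw_0-\sum_{j\ge1}a_j\big(\bg^n_{k-j}+\tilde\bg_{k-j-D}-\bg^n_{k-j-D}\big),\tag{C}\\
\bw_k^n&=\bw_0-\sum_{j=1}^Da_j\bg^n_{k-j}-\sum_{j>D}a_j\tilde\bg_{k-j}.\tag{S}
\end{align}
Rule (C) feeds a corrected gradient to an unmodified optimizer. Rule (S) erases the old local gradient from the optimizer's history. For $a_j\equiv\eta$, both are the scheme of \cite[Sec.~V-C]{YCQ} with one local step and a constant learning rate.

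The recursions are linear, so the expected iterates obey them with $\tilde\bg_k$ replaced by $\bar\bg_k=\frac1N\sum_n\bg_k^n$. \emph{From now on, iterates and gradients denote their expectations.} Let $\bar\bw_k=\frac1N\sum_n\bw_k^n$. The following definitions parallel the two guarantees of \cite[Theorem 2 and Lemma 3]{YCQ}.

\begin{definition}
\textit{The convergence time $T(K)$ is the infimum of all $T\ge1$ such that $\|\bar\bw_k-\bw^*\|=O(e^{-k/T})$ on every instance with $\bQ_1=\dots=\bQ_N$.}
\end{definition}
\begin{definition}
\textit{The optimizer tolerates latency $D$ if every $\bw^n_k-\bar\bw_k$ is bounded in $k$ on every such instance. We write $T^*_{\rm C}(\cD)$ and $T^*_{\rm S}(\cD)$ for the infimum of $T(K)$ over optimizers that tolerate all latencies in the nonempty set $\cD$, under (C) and (S) respectively.}
\end{definition}

A common Hessian can be diagonalized, so it suffices to take $d=1$ and $Q_n=q\in[1/\kappa,1]$. Summing either recursion against $x^k$ gives
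\begin{align}\label{eq:gf}
\sum_k(\bar w_k-w^*)x^k=\frac{w_0-w^*}{(1-x)(1+qK)},\qquad
\sum_k(w_k^n-\bar w_k)x^k=\frac{(w_n^*-w^*)\,qG_D}{(1-x)(1+qG_D)},
\end{align}
where $G_D=(1-x^D)K$ under (C) and $G_D=\sum_{j\le D}a_jx^j$ under (S).

Gradient descent with $\eta=1/2$ has $T\le2\kappa$ and tolerates every latency. Indeed, $(1-x)(1+qG_D)=1-(1-q\eta)x-q\eta x^{D+1}$ vanishes in the closed unit disc only at $x=1$, and $G_D(1)>0$.

The analysis rests on two standard facts.
\begin{lemma}\label{lem:sp}
\textit{Let $\Phi$ be analytic on $\re s>0$, omit $(-\infty,0]$, and be positive at a point $t>0$. Then}
\begin{align}
\Delta^{-2}\le\frac{|\Phi(s)|}{\Phi(t)}\le\Delta^2,\qquad \Delta=\frac{(|s+t|+|s-t|)^2}{4t\re s}.
\end{align}
\textit{For real $s$, $\Delta=\max\{s/t,t/s\}$.}
\end{lemma}
\begin{IEEEproof}
Apply the Schwarz--Pick lemma to $\sqrt\Phi$, which maps the right half-plane into itself.
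\end{IEEEproof}

\begin{lemma}\label{lem:red}
\textit{Let $T=T(K)<\infty$, $F=(1+K)/(1+K/\kappa)$, and $\Phi(s)=F(e^{-s})$. On $|x|<e^{1/T}$, the function $F$ is analytic, omits $(-\infty,0]$, and is positive at real points. Moreover,}
\begin{align}\label{eq:harnack}
\Phi(1)<5,\qquad \kappa\le(1+Tt)^2\,\Phi(t)\quad\text{for all }t>0,
\end{align}
\textit{so that $T\ge\sqrt{\kappa/20}$. If $K$ tolerates $D$, then $G_D$ omits $[-\kappa,-1]$ on $|x|<1$.}
\end{lemma}
\begin{IEEEproof}
For each $q$, the first series in \eqref{eq:gf} converges on $|x|<e^{1/T}$. So $K$ is meromorphic there, has a pole at $1$, and never equals $-1/q$. The M\"obius map defining $F$ sends $[-\kappa,-1]$ onto $[-\infty,0]$, and gives $F(0)=1$ and $F(1)=\kappa$. Harnack's inequality for $\re\sqrt F$ gives $\Phi(1)\le(\frac{e+1}{e-1})^2<5$. Lemma~\ref{lem:sp} applied to $\Phi(s-1/T)$ gives the second inequality. The last claim follows from the convergence of the second series in \eqref{eq:gf} on $|x|<1$.
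\end{IEEEproof}

\section{Zero-Wait Acceleration: Correction Version}
\subsection{Design}
For $v>0$, define $\gamma_D(v)\in[0,2\pi)$ by $Dv+\gamma_D(v)\in2\pi\mathbb Z$. Unless it vanishes, $1-e^{\ii Dv}$ has argument $(\pi-\gamma_D(v))/2$. We define the worst phase lag and the latency penalty by
\begin{align}\label{eq:pi}
\ell(v)=\sup_{D\in\cD}\frac{\max\{\pi-\gamma_D(v),0\}}2,\qquad
\Pi(\cD)=\exp\Big(\frac1\pi\int_0^1\ell(v)\frac{dv}v\Big).
\end{align}
A well-tuned heavy ball has $\arg K(e^{\ii v})$ close to $\pi$ over a wide band. The additional lag then turns $G_D$ across the negative axis, and the UEs drift apart. Our design cancels this lag with a filter on the gradients.

Let $\cD$ be finite with maximum $\bar D$. Put $\epsilon=1/(10\log(3\bar D))$, $h=\epsilon/\bar D$, and $\delta_0=c_0\epsilon h$, where $c_0$ is a small absolute constant. Let $\psi$ be the odd $2\pi$-periodic function with
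\begin{align}
\psi(v)=\begin{cases}0,&0\le v<1/(2\bar D),\\ \ell(v-h)+2\epsilon,&1/(2\bar D)\le v<1/2,\\ (\pi/2+2\epsilon)\min\{1,\pi-v\},&1/2\le v\le\pi.\end{cases}
\end{align}
Define
\begin{align}\label{eq:P}
p(x)=\frac1\pi\int_0^\pi\frac{2x\sin v}{1-2x\cos v+x^2}\,\psi(v)\,dv,\qquad P(x)=\exp\big(-p(e^{-2\delta_0}x)\big).
\end{align}
On the unit disc, $\im p$ is the Poisson integral of $\psi$. The filter $P$ depends only on $\cD$. With a small absolute constant $\eta$, the optimizer is
\begin{align}\label{eq:KC}
K(x)=\frac{\eta\,x\,P(x)}{(1-x)(1-\beta x)},\qquad \beta=e^{-b},\quad b=\sqrt{\eta P(1)/\kappa}.
\end{align}

\subsection{Analysis}
We begin with the lower bound, which places no restriction on the memory of the optimizer.
\begin{theorem}\label{thm:lowC}
\textit{Let $\cD$ be finite or infinite. If $K$ tolerates every latency in $\cD$ under (C) and $T=T(K)<\infty$, then}
\begin{align}\label{eq:lowC}
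\kappa\lesssim T^2\exp\Big(-\frac2\pi\int_{1/T}^1\ell(v)\frac{dv}v\Big).
\end{align}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lowC}.\end{IEEEproof}

\begin{theorem}\label{thm:upC}
\textit{Let $\cD$ be finite with maximum $\bar D$. Under (C), the optimizer \eqref{eq:KC} tolerates every latency in $\cD$, and}
\begin{align}
T(K)\lesssim\sqrt\kappa\,\Pi(\cD)+\bar D\log^2(3\bar D).
\end{align}
\textit{Furthermore, for every $D\in\cD$ and every instance, with equal or unequal Hessians, each $\bw_k^n$ converges to a limit with error $O(e^{-k/T'})$, where $T'\lesssim\sqrt\kappa\,\Pi(\cD)+\bar D^3\log^5(3\bar D)$. If the UEs share a minimizer, all limits equal $\bw^*$.}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:upC}.\end{IEEEproof}

\begin{corollary}\label{cor}
\textit{(a) If $\cD$ is finite and $\kappa\ge(\max\cD)^2$, then $T^*_{\rm C}(\cD)\asymp\sqrt\kappa\,\Pi(\cD)$.}

\textit{(b) If $1\le J\le D$ and $\kappa\ge D^2$, then}
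\begin{align}
T^*_{\rm C}(\{D-J+1,\dots,D\})\asymp\sqrt\kappa\,D^{1/8}J^{3/8}.
\end{align}

\textit{(c) If $\cD$ is infinite, then $T^*_{\rm C}(\cD)\asymp\kappa$.}
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:cor}.\end{IEEEproof}

\begin{remark}
\textit{The exponent $1/8$ is an average phase. For a single latency, $\ell$ is zero on half of each period and rises linearly to $\pi/2$ on the other half. Its mean is $\pi/8$, and it acts on all frequencies between order $1/D$ and order $1$.}
\end{remark}
\begin{remark}
\textit{The lower bound uses only two UEs with equal curvature, and asks only that their disagreement be bounded. Yet for $\kappa\ge\bar D^6$, Theorem~\ref{thm:upC} gives $T'\lesssim\sqrt\kappa\,\Pi(\cD)$, because $\Pi(\cD)\gtrsim\bar D^{1/8}$. In this range, making every individual model settle equally fast costs nothing more in order.}
\end{remark}

\section{Zero-Wait Acceleration: Substitution Version}
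\subsection{Design}
Under (S), the disagreement depends only on $a_1,\dots,a_D$. We choose these coefficients to be safe and place the acceleration in the later ones.

\subsubsection{Unknown latency}
Suppose the latency is only known to be at most $D\le\kappa$. We use gradient descent together with a momentum term that acts only on aggregates older than $D$ rounds:
\begin{align}\label{eq:KS1}
K(x)=\frac{x}{2(1-x)}+\frac{\epsilon\,x^{D+1}}{2(1-x)(1+b-x)},\qquad \epsilon=\frac1{8D},\quad b=\sqrt{\frac\epsilon{2\kappa}}.
\end{align}

\subsubsection{Known latency}
Let $m=\lfloor D/2\rfloor+1$ and $L=D+m$. Form the periodic train of triangles $c_j=\max\{1-\operatorname{dist}(j,L\mathbb Z)/m,\,0\}$ and the series $U(x)=\sum_{j\ge0}c_jx^j$. On $[0,1)$, $U$ increases from $1$ to $\infty$, so there is a $\beta\in(0,1)$ with $U(\beta)=\sqrt\kappa$. We take
\begin{align}\label{eq:KS2}
K(x)=\frac{U(\beta x)^2-1}{1-U(\beta x)^2/\kappa}.
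\end{align}

\subsection{Analysis}
\begin{theorem}\label{thm:S1}
\textit{For all $D\ge1$ and $\kappa\ge4$,}
\begin{align}
T^*_{\rm S}(\{1,\dots,D\})\asymp\min\{\kappa,\sqrt{\kappa D}\}.
\end{align}
\textit{This order is attained by \eqref{eq:KS1} if $D\le\kappa$, and by gradient descent otherwise.}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:S1}.\end{IEEEproof}

\begin{theorem}\label{thm:S2}
\textit{If $\kappa\ge6D^4$, the optimizer \eqref{eq:KS2} tolerates latency $D$ under (S) and has $T(K)\le6\sqrt\kappa$. Hence $T^*_{\rm S}(\{D\})\asymp\sqrt\kappa$ in this range.}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:S2}.\end{IEEEproof}

\begin{remark}
\textit{For $\kappa\ge6D^4$, the two rules differ by a factor of order $D^{1/8}$ when the latency is known. When only an upper bound $D$ is known, both lose a factor of order $\sqrt D$. Taking $D\ge\kappa$ in Theorem~\ref{thm:S1} shows that tolerating every latency rules out acceleration under (S) too.}
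\end{remark}

\subsection{Special Case}
The standard momentum methods fall short of these optimal times.
\begin{theorem}\label{thm:hb}
\textit{Let $K$ be given by \eqref{eq:hb} with $\tau\in\{0,\beta\}$ and any $\eta>0$ and $\beta\in[0,1)$. If $K$ tolerates latency $D$ under (C) or under (S), then $T(K)\gtrsim\min\{\kappa,D\sqrt\kappa\}$.}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:hb}.\end{IEEEproof}

\section{Discussions}
\subsubsection{Tuning the momentum factor is not enough}
Zero-wait gradient descent already has time of order $\kappa$, and a heavy ball that waits for the AP has time of order $D\sqrt\kappa$. By Theorem~\ref{thm:hb}, standard momentum with gradient replacement never improves on the better of these by more than a constant. A gain requires a different optimizer. For $D=\sqrt\kappa$, both baselines have order $\kappa$, whereas \eqref{eq:KS1} has order $\kappa^{3/4}$ and \eqref{eq:KC}, tuned to $\cD=\{D\}$, has order $\kappa^{9/16}$.

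\subsubsection{What is not claimed}
The lower bounds concern LTI optimizers under (C) and (S). They do not cover other protocols or time-varying coefficients, and they do not contradict the rates stated in \cite{YCQ} for decaying learning rates. The upper bounds concern the transient of the expected iterates on quadratics. They do not bound the fluctuations due to fading and interference. With heterogeneous data, the limits of the individual models generally differ from $\bw^*$, as they do for zero-wait gradient descent with a constant learning rate.

\section{Conclusion}
For LTI optimizers on quadratic losses, we determined the order of the acceleration that zero-wait FL admits. For $\kappa\ge(\max\cD)^2$, the cost of latency under the correction rule is the integral \eqref{eq:pi}. Under the substitution rule and for large $\kappa$, only uncertainty about the latency has a cost. Three problems remain open: the optimal time under (C) for finite $\cD$ and smaller $\kappa$, general latency sets under (S), and matching constructions for non-quadratic losses.

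\appendices
\section{Proof of Theorem~\ref{thm:lowC}}\label{app:lowC}
Take $\Phi$ from Lemma~\ref{lem:red}. Put $\Lambda=\log\kappa$, $u(t)=\log\Phi(t)$, and $\theta(v)=\arg\Phi(-\ii v)\in(-\pi,\pi)$. By \eqref{eq:harnack}, $u(1)\le\log5$ and $u(1/T)\ge\Lambda-\log4$. We bound how fast $u$ can grow between these points.

\emph{Step 1: The gain--phase relation.}
The bounded harmonic function $\arg\Phi$ satisfies $\arg\Phi(t-\ii y)=\frac1\pi\int_{\mathbb R}\frac{t\,\theta(v)}{t^2+(v-y)^2}dv$. The derivative of the left side at $y=0$ is $-u'(t)$. Since $\theta$ is odd,
\begin{align}\label{eq:bode}
-t\,u'(t)=\frac2\pi\int_0^\infty\theta\,d\nu_t,\qquad d\nu_t(v)=\frac{2t^2v\,dv}{(t^2+v^2)^2}.
\end{align}
Here $\nu_t$ is a probability measure on $(0,\infty)$.

The function $W=\re\Phi^{-1/4}+\re(\Phi/\kappa)^{1/4}$ is positive and harmonic, and $|\Phi|^{-1/4}+|\Phi/\kappa|^{1/4}\le\sqrt2\,W$. Fix $t>0$ and put $\varepsilon=W(t)^{1/2}$. Steps 2--4 prove
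\begin{align}\label{eq:key}
\int\theta\,d\nu_t\le\pi-\int\ell\,d\nu_t+O(\sqrt\varepsilon).
\end{align}
Since $\theta\le\pi$ and $\ell\le\pi/2$, we may assume that $\varepsilon$ is below a small absolute constant.

\emph{Step 2: Most frequencies are reached through moderate gains.}
For $v>0$, let $\Gamma_v$ be the hyperbolic geodesic of the right half-plane from $t$ to $-\ii v$. Call $v$ \emph{good} if $v\le t/\varepsilon$ and $W\le\varepsilon$ on $\Gamma_v$.

We use the weak-type maximal inequality \cite[Ch.~I]{Garnett}: if $V$ is positive and harmonic on the unit disc, the set of directions $\zeta$ with $\sup_{r<1}V(r\zeta)>y$ has measure $O(V(0)/y)$. Map the disc conformally onto the half-plane, sending $0$ to $t$. Radii become geodesics, and normalized arc length becomes $t\,dv/(\pi(t^2+v^2))$, which dominates $\nu_t/\pi$. Also $\nu_t((t/\varepsilon,\infty))\le\varepsilon^2$. Hence the frequencies that are not good have $\nu_t$-measure $O(W(t)/\varepsilon)+\varepsilon^2=O(\varepsilon)$.

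If $v$ is good, then on $\Gamma_v$ we have
\begin{align}\label{eq:mod}
\frac1{4\varepsilon^4}\le|\Phi|\le4\varepsilon^4\kappa,\qquad K(e^{-s})=\frac{\Phi-1}{1-\Phi/\kappa}=\Phi\cdot\big(1+O(\varepsilon^4)\big).
\end{align}

\emph{Step 3: The phase at good frequencies.}
Let $v$ be good, and let $D\in\cD$ satisfy $\gamma:=\gamma_D(v)\in[\varepsilon,\pi)$. Then $Dv\ge\pi$, so $Dt\ge\varepsilon$. The geodesic is a circular arc $s=-\ii v+R\sin\phi+\ii R(1-\cos\phi)$, $0\le\phi\le\phi_0<\pi$, with $R\sin\phi_0=t$. Thus $\re s\ge|\im s+v|$ where $\phi\le\pi/2$, and $\re s\ge t$ elsewhere. In both cases
\begin{align*}
\operatorname{dist}(Ds,2\pi\ii\mathbb Z)\ge\max\{D\re s,\ \gamma-D|\im s+v|\}\ge\varepsilon/2.
\end{align*}
Therefore $\varepsilon\lesssim|1-e^{-Ds}|\le2$, and \eqref{eq:mod} gives $1<|G_D(e^{-s})|<\kappa$ on $\Gamma_v$. By Lemma~\ref{lem:red}, $G_D(e^{-s})$ is never negative real on the open arc. It is positive at $s=t$, so its continuous argument along the arc stays below $\pi$. This argument equals $\arg\Phi(s)+\arg(1-e^{-Ds})+O(\varepsilon^4)$ with principal values, since $\Phi$ omits $(-\infty,0]$ and $\re(1-e^{-Ds})>0$. Letting $s\to-\ii v$ yields
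\begin{align}\label{eq:pt}
\theta(v)\le\pi-\frac{\pi-\gamma_D(v)}2+O(\varepsilon).
\end{align}

\emph{Step 4: Removing the restriction $\gamma\ge\varepsilon$.}
Let $S$ be the set of $v>0$ for which some $D\in\cD$ has $\gamma_D(v)<\varepsilon$ and no $D\in\cD$ has $\gamma_D(v)\in[\varepsilon,\sqrt\varepsilon]$. For good $v\notin S$, either all $\gamma_D(v)\ge\varepsilon$ or some $\gamma_D(v)\in[\varepsilon,\sqrt\varepsilon]$. In both cases \eqref{eq:pt}, with $\theta\le\pi$ and $\ell\le\pi/2$, gives $\theta(v)\le\pi-\ell(v)+O(\sqrt\varepsilon)$.

For $v\in S$, choose $D$ with $\gamma_D(v)<\varepsilon$. Put $v_0=v+\gamma_D(v)/D\ge2\pi/D$ and $I=(v_0-\sqrt\varepsilon/D,\ v_0+\varepsilon/D)$, so that $v\in I$. Points of $I$ to the left of $v_0-\varepsilon/D$ have $\gamma_D\in[\varepsilon,\sqrt\varepsilon]$ and are not in $S$. The density of $\nu_t$ varies by a bounded factor on $I\subset[v_0/2,2v_0]$, so $\nu_t(S\cap I)\lesssim\sqrt\varepsilon\,\nu_t(I)$. Any compact subset of $S$ is covered by finitely many such intervals, and a minimal subcover has overlap at most two. Hence $\nu_t(S)\lesssim\sqrt\varepsilon$, which proves \eqref{eq:key}.

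\emph{Step 5: Integration.}
Let $\omega(y)=e^{-y/16}+e^{(y-\Lambda)/16}$, so that $\sqrt\varepsilon\le\omega(u(t))$. Let $A(t)=2-\frac2\pi\int\ell\,d\nu_t\ge1$. By \eqref{eq:bode} and \eqref{eq:key}, there is an absolute constant $C$ with
\begin{align*}
-t\,u'(t)\le A(t)\big(1+C\omega(u(t))\big)\qquad\text{for all }t>0.
\end{align*}
The increasing function $H(y)=\int_0^y(1+C\omega(z))^{-1}dz$ therefore satisfies $H(u(1/T))-H(u(1))\le\int_{1/T}^1A(t)\,dt/t$. We have $H(u(1))\le\log5$. Since $\int_0^\Lambda\omega\le32$, we also have $H(u(1/T))\ge\Lambda-\log4-32C$. Finally,
\begin{align*}
\int_{1/T}^1\frac{2t^2v}{(t^2+v^2)^2}\frac{dt}t=\frac v{T^{-2}+v^2}-\frac v{1+v^2}\ge\frac1v\Big(1-\frac1{T^2v^2}-v^2\Big).
\end{align*}
Apply Fubini's theorem and keep only $v\in[1/T,1]$. As $0\le\ell\le\pi/2$, we get $\Lambda\le2\log T-\frac2\pi\int_{1/T}^1\ell(v)\,dv/v+O(1)$, which is \eqref{eq:lowC}.

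\section{Proof of Theorem~\ref{thm:upC}}\label{app:upC}
Write $x=e^{r+\ii v}$. All coefficients are real, so it suffices to consider $0\le v\le\pi$.

\emph{Step 1: The filter.}
For $0\le r\le\delta_0$ we claim:
\begin{itemize}
\item[(P1)] $-\pi/2-2\epsilon\le\arg P(x)\le0$, and $\arg P(x)\le-\ell(v)-\epsilon/2$ if $\pi/\bar D\le v\le1$.
\item[(P2)] $|P(x)|\lesssim1$ if $v\ge1$, and $|P(x)|\lesssim(v/\delta_0)^2$ if $v\ge\delta_0$.
\item[(P3)] $\Pi(\cD)^{-2}\lesssim P(1)\le1$, and $\log(P(x)/P(1))=O((r+v)/\delta_0)$ if $r+v\le\delta_0$.
\end{itemize}
The first part of (P1) holds because $\psi$ is odd and lies in $[0,\pi/2+2\epsilon]$ on $[0,\pi]$. For the second, each function under the supremum in \eqref{eq:pi} has slope at most $\bar D/2$ and jumps only downward. Hence $\ell(v)\le\ell(v'-h)+\bar Dh$ whenever $|v'-v|\le h$. For $v\in[\pi/\bar D,1]$ this gives $\psi\ge\ell(v)+\epsilon$ on $[v-h,v+h]$. The Poisson kernel at $e^{-2\delta_0}x$ has mass $O(\delta_0/h)=O(c_0\epsilon)$ outside this interval, so a small $c_0$ gives the claim.

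For (P2), $\re p$ is, up to sign, the conjugate Poisson integral of $\psi$. It is $O(1)$ for $v\in[1,\pi]$, since $\psi$ is bounded and is Lipschitz on $[1/2,2\pi-1/2]$ with absolute constants. For the second bound, apply Lemma~\ref{lem:sp} to $\exp(-p(e^{-s}))$ at $s=2\delta_0-r-\ii v$ and $t=v$. Here $\Delta\lesssim v/\delta_0$ and $p(e^{-v})\ge0$.

For (P3), the kernel in \eqref{eq:P} lies between $0$ and $\cot(v/2)\le2/v$ for $x\in(0,1)$. Therefore
\begin{align*}
0\le-\log P(1)\le\frac2\pi\int_0^\pi\psi(v)\frac{dv}v\le\frac2\pi\int_0^1\ell(v)\frac{dv}v+\frac{4\epsilon}\pi\log\bar D+O(1)=2\log\Pi(\cD)+O(1).
\end{align*}
The last estimate holds because $\log P(e^z)$ has bounded imaginary part on $|z|<2\delta_0$, and so has derivative $O(1/\delta_0)$ on $|z|\le\delta_0$.

\emph{Step 2: A scalar exclusion.}
Let $0<\delta\le c_1\min\{b,\delta_0\}$, where the absolute constant $c_1$ is chosen small after $c_0$ and $\eta$. Fix $D\in\cD$ and $\vartheta\in[0,1]$, and assume
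\begin{align}\label{eq:alt}
\vartheta=0\qquad\text{or}\qquad\delta\le c_1\epsilon\delta_0^2/\bar D.
\end{align}
We show that $H(x)=K(x)(1-\vartheta x^D)$ omits $(-\infty,-1]$ on the disc $|x|\le e^\delta$, outside the wedge $Z=\{e^{r+\ii v}:0\le r\le\delta,\ |v|\le10r\}$.

First let $0\le r\le\delta$ and $v>10r$. For $B(x)=x/((1-x)(1-\beta x))$ we have
\begin{align*}
1/B(x)=\big[(e^{-r}+\beta e^r)\cos v-1-\beta\big]-\ii\,(e^{-r}-\beta e^r)\sin v.
\end{align*}
Since $r<b/2$, we have $e^{-r}+\beta e^r\le1+\beta$ and $e^{-r}>\beta e^r$. Thus $|B|\lesssim v^{-2}$, and $\arg B\in[\pi/2,\pi)$ for $v<\pi$. By (P1), $\arg K\in[-2\epsilon,\pi)$ for $v<\pi$. There are three cases.

(i) If $v\ge1$, then $|H|\lesssim\eta$ by (P2). So $|H|<1$ for a small absolute $\eta$.

(ii) Suppose $v<1$ and $v\le\pi/\bar D$. Put $\phi=Dv\in(0,\pi]$, so that $Dr\le\phi/10$. Then $\im(1-x^D)\le-\sin\phi\le0$. The real part of $1-x^D$ is positive if $\phi>\pi/2$, and is at least $-\phi/5\ge-\sin\phi$ otherwise. So $1-x^D$ lies in the convex cone $-3\pi/4\le\arg\le0$. Its convex combination $1-\vartheta x^D$ with $1$ lies there too. As $2\epsilon<\pi/4$, we get $\arg H\in(-\pi,\pi)$.

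(iii) Suppose $\pi/\bar D\le v<1$. The number $1-\vartheta e^{\ii Dv}$ is zero or has argument in $[-\pi/2,\ell(v)]$. By (P1), $K(x)(1-\vartheta e^{\ii Dv})$ lies in the sector $|\arg|\le\pi-\epsilon/2$, which is at distance $\sin(\epsilon/2)$ from $(-\infty,-1]$. It differs from $H(x)$ by at most $2\vartheta\bar D\delta|K(x)|\lesssim\vartheta\bar D\delta/\delta_0^2$, by (P2). By \eqref{eq:alt}, this is less than $\sin(\epsilon/2)$.

It remains to treat $|x|<1$, where $H$ is analytic. As $x\to1$, either $H(x)\sim c/(1-x)$ with $c>0$, or $\vartheta=1$ and $H(x)\to G_D(1)>0$. Together with the case $r=0$, this shows that $H$ omits $(-\infty,-1]$ on every circle of radius slightly less than $1$. The image of such a circle has winding number zero about each point of this unbounded ray. The argument principle gives the exclusion inside.

\emph{Step 3: The full system.}
Stack the generating functions of the gradients into $\hat\bg(x)$, and the vectors $\bw_0-\bw_n^*$ into $\boldsymbol e$. Let $\bQ=\operatorname{diag}(\bQ_n)$, and let $\bE$ be the projection that replaces each block by the average of all blocks. Rule (C) reads
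\begin{align*}
\bM(x)\hat\bg(x)=\frac{\boldsymbol e}{1-x},\qquad \bM=\bQ^{-1}+K\bE+G_D(\bI-\bE).
\end{align*}
The matrix $\tilde\bM=(\bI-x\bE)\bM$ is analytic on a neighborhood of $|x|\le e^\delta$. We show that it is invertible there if $N=1$ or $\delta\le c_1\epsilon\delta_0^2/\bar D$. Suppose $\tilde\bM(x)\bg=0$ with $\bg\ne0$, and let $\bar\bg$ be the average of the blocks $\bg^n$.

If $x\notin Z$, then $\bM(x)\bg=0$. Taking the Hermitian product with $\bg$ gives
\begin{align*}
K(x)(1-\vartheta x^D)=-\frac{\bg^{\mathsf H}\bQ^{-1}\bg}{\|\bg\|^2}\le-1,\qquad\vartheta=\frac{\|(\bI-\bE)\bg\|^2}{\|\bg\|^2}.
\end{align*}
Since $\vartheta=0$ when $N=1$, this contradicts Step 2.

If $x=1$, applying $\bE$ to the equation gives $\bE\bg=0$, because $(1-x)K$ is nonzero at $1$. Then $\bg^{\mathsf H}\bQ^{-1}\bg+G_D(1)\|\bg\|^2=0$, which is impossible.

If $x\in Z\setminus\{1\}$, then (P3) and $\delta\le c_1\min\{b,\delta_0\}$ give
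\begin{align*}
G_D(x)=\frac{\eta P(x)(x+\dots+x^D)}{1-\beta x}=G_D(1)\big(1+O(c_1)\big),\qquad G_D(1)\ge\frac{\eta P(1)D}b=\kappa bD.
\end{align*}
Hence $1+\re G_D/\kappa\ge1+bD/2>|x|^D$, and $\|(\bI+G_D\bQ_n)^{-1}\|<|x|^{-D}$ for all $n$. The equation $\bM(x)\bg=0$ says that $\bg^n=-x^DK(\bQ_n^{-1}+G_D\bI)^{-1}\bar\bg$. Multiplying by $1-x^D$ and averaging gives
\begin{align*}
\bar\bg=\frac{x^D}N\sum_n(\bI+G_D\bQ_n)^{-1}\bar\bg.
\end{align*}
Thus $\bar\bg=0$ and then $\bg=0$, a contradiction.

Consequently $(1-x)\hat\bg(x)=\tilde\bM(x)^{-1}(\bI-x\bE)\boldsymbol e$ is analytic on $|x|\le e^\delta$. So the gradients converge to $\tilde\bM(1)^{-1}(\bI-\bE)\boldsymbol e$ with error $O(e^{-\delta k})$, and the iterates $\bw_k^n=\bw_n^*+\bQ_n^{-1}\bg_k^n$ converge at the same rate. If the UEs share a minimizer, then $(\bI-\bE)\boldsymbol e=0$ and all limits are $\bw^*$.

Taking $\delta=c_1\min\{b,\epsilon\delta_0^2/\bar D\}$ proves tolerance and the bound on $T'$, since $1/b\lesssim\sqrt\kappa\,\Pi(\cD)$ by (P3). Under a common Hessian, $\bar\bw_k$ follows the recursion with $N=1$. So $\delta=c_1\min\{b,\delta_0\}$ gives the bound on $T(K)$.

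\section{Proof of Corollary~\ref{cor}}\label{app:cor}
We first evaluate $\Pi$ for the window $\{D-J+1,\dots,D\}$. Note that $\gamma_{D-i}(v)\equiv\gamma_D(v)+iv\pmod{2\pi}$ for $0\le i<J$. If $2\pi/J\le v\le1$, one of these $J$ numbers is below $v$, so $(\pi-v)/2\le\ell(v)\le\pi/2$. Hence $\int_{1/J}^1\ell\,dv/v=\frac\pi2\log J+O(1)$.

For $v<1/J$, $\ell$ equals the lag of the single latency $D$ unless $\gamma_D(v)+(J-1)v\ge2\pi$. In the $j$-th period $(2\pi(j-1)/D,\,2\pi j/D]$, this exception means $Dv-2\pi(j-1)\le(J-1)v$. It cannot occur for $j=1$. For $j\ge2$ it occurs on a set of length at most $2\pi jJ/D^2$, which has $dv/v$-measure at most $2J/D$. At most $D/(2\pi J)$ periods with $j\ge2$ meet $(0,1/J)$, so the exceptions contribute $O(1)$. The lag of the single latency vanishes on $(0,\pi/D)$ and has period $2\pi/D$ and mean $\pi/8$. Thus $\int_0^{1/J}\ell\,dv/v=\frac\pi8\log(D/J)+O(1)$, and $\Pi\asymp D^{1/8}J^{3/8}$.

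For any finite $\cD$ with maximum $\bar D$, this gives $\Pi(\cD)\ge\Pi(\{\bar D\})\gtrsim\bar D^{1/8}$. So if $\kappa\ge\bar D^2$, the additive term in the bound on $T(K)$ in Theorem~\ref{thm:upC} is absorbed. Conversely, every optimizer then has $T\gtrsim\bar D$ by Lemma~\ref{lem:red}, and $\ell$ vanishes on $(0,\pi/\bar D)$. Hence $\int_0^{1/T}\ell\,dv/v=O(1)$, and Theorem~\ref{thm:lowC} gives $T\gtrsim\sqrt\kappa\,\Pi(\cD)$. This proves (a) and (b).

For (c), we use Weyl's theorem \cite{Weyl}: for any sequence of distinct integers $D_i$, the sequence $D_iv$ is equidistributed modulo $2\pi$ for almost every $v$. So $\ell=\pi/2$ almost everywhere, and \eqref{eq:lowC} reads $\kappa\lesssim T$. Gradient descent attains this order.

\section{Proof of Theorem~\ref{thm:S1}}\label{app:S1}
\emph{Lower bound.}
Let $T=T(K)<\infty$. For each $j\le D$, the polynomial $1+a_1x+\dots+a_jx^j$ has no zero in $|x|<1$, by Lemma~\ref{lem:red}. The product of its roots shows that $|a_j|\le1$.

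Fix an integer $1\le m\le\min\{D,\kappa\}$. Up to degree $m$, the coefficients $F_j$ of $F=(1+K)/(1+K/\kappa)$ are majorized by those of $(1+y)/(1-y/\kappa)$ with $y=x/(1-x)$. This function is $1/(1-(1+1/\kappa)x)$, so $|F_j|\le e$ for $j\le m$. Put $A=\Phi(1/m)$ and
\begin{align*}
\Psi(s)=\Phi(s/m)-\sum_{j<m}F_je^{-js/m}=\sum_{j\ge m}F_je^{-js/m}.
\end{align*}
The function $e^s\Psi(s)$ is bounded and analytic on $\re s\ge1$. On the line $\re s=1$, Lemma~\ref{lem:sp} gives $|\Phi(s/m)|\le16|s|^4A$. The maximum principle for $e^s\Psi(s)/s^4$ yields $|\Psi(s)|\le s^4e^{1-s}(16A+em)$ for real $s\ge1$. Using Lemma~\ref{lem:sp} again,
\begin{align*}
A/s^2\le\Phi(s/m)\le em+s^4e^{1-s}(16A+em).
\end{align*}
Taking $s$ to be a large absolute constant gives $A\lesssim m$. By \eqref{eq:harnack}, $\kappa\le(1+T/m)^2A\le C(m+T^2/m)$ for an absolute $C\ge1$. If $\kappa\ge2C$, the choice $m=\min\{D,\lfloor\kappa/(2C)\rfloor\}$ gives $T^2\gtrsim\kappa\min\{D,\kappa\}$. If $\kappa<2C$, this follows from $T\ge1$.

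\emph{Upper bound.}
Gradient descent covers $D>\kappa$, so let $D\le\kappa$. The optimizer \eqref{eq:KS1} has $a_1=\dots=a_D=1/2$, so it tolerates all latencies up to $D$. Put $y=1-x$ and $\sigma=q/(2-q)\ge1/(2\kappa)$. The equation $(1-x)(1+qK)=0$ becomes
\begin{align}\label{eq:root}
y+\sigma V+\frac{\sigma\epsilon}{y+b}=0,\qquad V=1-\frac{\epsilon(1-x^{D+1})}{y+b}.
\end{align}
Suppose it has a solution with $|x|\le1+b/8$. Then $\re y\ge-b/8$, $|y|\le|y+b|$, and $|x|^D\le2$. So $|1-x^{D+1}|\le4D|y|$ and $|V-1|\le1/2$. The real part of \eqref{eq:root} gives
\begin{align*}
\frac\sigma2+\frac{7b}8\cdot\frac{\sigma\epsilon}{|y+b|^2}\le\frac b8,
\end{align*}
so $\sigma\le b/4$ and $\sigma\epsilon\le|y+b|^2/7$. Taking moduli in \eqref{eq:root} now gives $|y|\le3b/8+(|y|+b)/7$, whence $|y|\le b$. Then $\sigma\epsilon\le4b^2/7$, contradicting $\sigma\epsilon\ge\epsilon/(2\kappa)=b^2$. So the first series in \eqref{eq:gf} is analytic on $|x|\le1+b/8$, and $T(K)\lesssim1/b=4\sqrt{\kappa D}$.

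\section{Proof of Theorem~\ref{thm:S2}}\label{app:S2}
The triangle $\max\{1-|j|/m,0\}$ is positive definite, because its Fourier transform is the Fej\'er kernel. Since $m\le D$, its translates by $L\mathbb Z$ have disjoint supports. Their sum $(c_j)$ is also positive definite, with $c_0=1$. Therefore $U(x)$ and $U_0(x)=\sum_{0\le j<m}(1-j/m)x^j$ have real part at least $1/2$ on $|x|<1$.

\emph{Rate.}
The function $F(x)=U(\beta x)^2$ omits $(-\infty,0]$ on $|x|<1/\beta$, and $F(1)=\kappa$. So for $q\in[1/\kappa,1]$,
\begin{align*}
\frac1{(1-x)(1+qK)}=\frac{1-F/\kappa}{1-x}\cdot\frac1{1-q+(q-1/\kappa)F}
\end{align*}
is analytic on that disc. One period of $(c_j)$ sums to $m$, so $\sqrt\kappa=U(\beta)\ge m/(\beta^{-L}-1)$. As $m\le\sqrt\kappa$ and $L\le3m$, we get $\log(1/\beta)\ge L^{-1}\log(1+m/\sqrt\kappa)\ge1/(6\sqrt\kappa)$. Hence $T(K)\le6\sqrt\kappa$. Lemma~\ref{lem:red} gives the matching lower bound.

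\emph{Tolerance.}
Since $c_j=0$ for $m\le j\le D$, the series $F$ agrees up to degree $D$ with the polynomial $R(x)=U_0(\beta x)^2$. This polynomial has degree at most $D$, and its coefficients are nonnegative with sum at most $D^2$. Truncate $1+K=(1-1/\kappa)\sum_{i\ge0}F^{i+1}/\kappa^i$ at degree $D$. On $|x|\le1$ this gives
\begin{align*}
\Big|\frac{1+G_D(x)}{1-1/\kappa}-R(x)\Big|\le\sum_{i\ge1}\frac{D^{2i+2}}{\kappa^i}=\frac{D^4}{\kappa-D^2}\le\frac15.
\end{align*}
If $\re z\ge1/2$ and $y$ is real, then $|z^2+y^2|=|z+\ii y||z-\ii y|\ge1/4$. So $R(x)$ is at distance at least $1/4$ from $(-\infty,0]$. Hence $1+G_D$ omits $(-\infty,0]$ on $|x|\le1$, and $1+qG_D$ has no zero there. By \eqref{eq:gf}, the disagreement converges.

\section{Proof of Theorem~\ref{thm:hb}}\label{app:hb}
Let $T=T(K)<\infty$. The first series in \eqref{eq:gf} is a multiple of $(1-\beta x)/\chi(x)$, where
\begin{align*}
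\chi(x)=(1-x)(1-\beta x)+q\eta x(1+\tau(1-x))=(1-z_1x)(1-z_2x).
\end{align*}
For $\tau\in\{0,\beta\}$ the numerator and denominator have no common zero. So $|z_i|\le e^{-1/T}$ and $1/(2T)\le|1-z_i|\le2$. We also have $(1-z_1)(1-z_2)=q\eta$ and $(1-z_1)+(1-z_2)\ge1-\beta$. Taking $q=1$ gives $\eta\le4$, and taking $q=1/\kappa$ gives
\begin{align}\label{eq:hbrate}
\frac\eta\kappa\ge\frac1{4T}\max\Big\{\frac1T,\,1-\beta\Big\}.
\end{align}
Let $b=\max\{1/D,1-\beta\}$. It suffices to prove $\eta\lesssim b^2$. Then \eqref{eq:hbrate} gives $T\gtrsim D\sqrt\kappa$ if $b=1/D$, and $T\gtrsim\kappa/(1-\beta)\ge\kappa$ otherwise.

Let $A$ be a large absolute constant, and let $o(1)$ denote terms that tend to zero uniformly as $A\to\infty$. If $b>A^{-2}$, then $\eta\le4$ suffices. Otherwise choose $v_0\in(2\pi/D)\mathbb Z$ in $[Ab,2Ab]$, and suppose for contradiction that $\eta\ge4v_0^2$. Put $x=\exp(\ii v_0-\zeta/D)$ with $|\zeta|\le\sqrt A$, so that $x^D=e^{-\zeta}$. Since $v_0\le2/A$, $|\zeta|/D\le v_0/\sqrt A$, and $1-\beta\le v_0/A$, both $1-x$ and $1-\beta x$ equal $-\ii v_0(1+o(1))$. Thus $1/K=-(v_0^2/\eta)(1+o(1))$, which gives $|1+1/K|<1$ and $|\log(1+1/K)|\le1$.

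Under either rule, $G_D=K\cdot(1-x^DY)$. For (C), $Y=1$. For (S), put $s_D=1+\beta+\dots+\beta^{D-1}\asymp1/b$. The identity $a_{D+j}=\eta s_D+\beta^Da_j$ gives
\begin{align*}
Y=\beta^D+\frac{s_D(1-\beta x)}{1+\tau(1-x)}=-\ii s_Dv_0(1+o(1)),\qquad|Y|\asymp A.
\end{align*}
In both cases $R=(1+1/K)/Y$ satisfies $|R|<1$ and has an analytic logarithm with $|\log R|\le\log A+O(1)<\sqrt A$. By Rouch\'e's theorem, $\zeta+\log R$ has a zero in $|\zeta|<\sqrt A$. At this point $x^D=R$, so $|x|<1$ and $G_D(x)=-1$. This contradicts Lemma~\ref{lem:red}. Hence $\eta<4v_0^2\lesssim b^2$.

\end{document}
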